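# Almost everywhere solution differentiability for control problems with regular control–state constraints: the exact order is two

Claude

*Autonomous unpublished manuscript*

Nonlinear control problems with vector-valued mixed constraints, $C^3$ data and a parameter $p\in\mathbb R^d$ are studied near an extremal with continuous control. The extremal satisfies linear independence, Legendre–Clebsch, controllability and strong second-order conditions. Nothing is assumed about the number or type of junction points, or about strict complementarity. We prove that the locally optimal solution is a delta-convex function of $p$. It is differentiable outside countably many Lipschitz hypersurfaces, and state and adjoint have a second-order expansion at almost every $p$. Both differentials solve linear boundary value problems. The second problem contains an absolutely summable family of jumps.

The order two cannot be raised. We construct a strictly convex linear–quadratic problem with four states, one control, one constraint and $C^\infty$ coefficients whose final state has no expansion of order $2+\alpha$, for any $\alpha>0$, at any parameter of an interval.

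**Keywords:** parametric control problems, mixed constraints, switching structure, shooting, delta-convex mappings, second-order sensitivity.

## 1. Introduction

For $p\in\mathbb R^d$ let $OC(p)$ be the problem of minimizing

$$J(x,u,p)=g(x(b),p)+\int_a^b L(t,x,u,p)\,dt \tag{1}$$

over controls $u\in L^\infty$ subject to

$$\dot x=f(t,x,u,p),\qquad x(a)=\varphi(p),\qquad \psi(x(b),p)=0, \tag{2}$$

$$C(t,x,u,p)\le 0\quad\text{for a.e. } t\in[a,b]. \tag{3}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\psi\in\mathbb R^r$ and $C\in\mathbb R^l$. All data are of class $C^3$ on open sets containing the trajectories considered. We ask how often the solution can be differentiated with respect to $p$ when its switching structure is unknown and may change.

**Differentiability for a fixed switching structure.** Maurer and Pesch 1994 proved by shooting that the solution is of class $C^1$ near a nominal parameter. Malanowski and Maurer 1996 treated vector-valued constraints. These theorems justify the Taylor approximations used in real-time guidance, see Pesch 1989. Besides regularity and second-order conditions they require finitely many boundary arcs, non-tangential junctions and strict complementarity. These three hypotheses freeze the switching structure. They fail when an arc is born or disappears, and in a given family they may fail for every parameter. For linear–quadratic problems, the boundaries between regions of fixed structure are studied by Lamakani and Pistikopoulos 2026.

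**Results for an arbitrary switching structure.** Without the three hypotheses, the solution is known to be Lipschitz continuous and directionally differentiable, see Dontchev, Hager, Poore and Yang 1995 and Malanowski 2001. Pang and Stewart 2009 proved semismooth dependence for related initial value problems. These are first-order results. They give no bound on the variation of the sensitivity differential and no second differential.

**The order of differentiability.** Under the standard assumptions (A1)–(A4) stated below, we prove the following for $p$ near the nominal parameter.

1. The solution is delta-convex in $p$. In particular, each component of $x(t,p)$ is a difference of two convex functions of $p$. Outside countably many Lipschitz hypersurfaces the solution is differentiable, and the linear boundary value problem of Maurer and Pesch gives its differential (Theorem 5.1).
2. At almost every $p$, state and adjoint have a second-order expansion in $L^q$, $q<\infty$, and at both endpoints. We derive the boundary value problem for the second differential. For a single constraint, each of the possibly infinitely many non-tangential junctions contributes a jump, while tangential junctions and contact points contribute none (Theorem 5.2).
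3. First-order expansions at $O(\varepsilon^{-d/2})$ nominal parameters approximate all solutions to accuracy $\varepsilon$, as they would for a $C^2$ solution map (Corollary 5.3).
4. Even for $C^\infty$ data, an expansion of order greater than two may exist at no parameter of an interval (Theorem 6.1).

The last phenomenon does not occur in finite-dimensional programming. There a strongly regular solution with $C^\infty$ data is a continuous selection of finitely many $C^\infty$ maps, and so is $C^\infty$ on a dense open set.

**First step.** Section 2 writes the necessary conditions as a boundary value problem (BVP) in which no junction points appear. Section 3 shows that its shooting map is delta-convex. The shooting parameter is finite-dimensional, and this allows us to use the implicit function theorem of Veselý and Zajíček 1989.

**Second step.** Section 4 derives invertibility of the shooting map and optimality from the second-order conditions. This material is essentially known, and we prove it in the form needed. Section 5 contains the main theorems.

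**Examples.** Section 6 illustrates the jump formula and constructs the counterexample.

## 2. The boundary value problem without junction points

An asterisk denotes the transpose. We use the augmented Hamiltonian

$$H=L+\lambda^*f+\mu^*C$$

and the abbreviations $z=(x,\lambda)$, $v=(u,\mu)$, $\zeta=(t,z,p)$. An *extremal* is a solution $(z,v,\nu)$ of

$$\dot x=f,\qquad \dot\lambda=-H_x^*, \tag{4}$$

$$H_u=0,\qquad \mu\ge0,\qquad C\le0,\qquad \mu^*C=0, \tag{5}$$

$$x(a)=\varphi(p),\qquad \psi(x(b),p)=0,\qquad \lambda(b)=(g+\nu^*\psi)_x^*(x(b),p). \tag{6}$$

We write (6) as $R(\beta)=0$, where $\beta=(z(a),z(b),\nu,p)$ and $R$ is of class $C^2$.

Fix an extremal $(z_0,v_0,\nu_0)$ for $p=p_0$ with continuous $v_0$, and put $\zeta_0(t)=(t,z_0(t),p_0)$. At a solution of (5) let

$$I_+=\{j:\mu_j>0\},\qquad I_0=\{j:C_j=0\}.$$

**Pointwise assumptions.** Along the nominal extremal we require for every $t\in[a,b]$:

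**(A1)** The gradients $C_{j,u}$, $j\in I_0(t)$, are linearly independent.

**(A2)** $H_{uu}$ is positive definite on $\{\omega\in\mathbb R^m: C_{j,u}\omega=0 \text{ for } j\in I_+(t)\}$.

**Elimination of the control.** By Robinson 1980, these conditions imply that (5) has a locally unique solution $v$ which is Lipschitz in $\zeta$. By compactness and the continuity of $v_0$, the local solutions form one function $v(\zeta)$ on a neighborhood $D$ of the curve $\zeta_0$. Near a given point, $I_+$ can only grow and $I_0$ can only shrink. We may therefore assume (A1) and (A2) throughout $D$.

Call an index set $I$ *admissible* at $\zeta$ if $I_+\subset I\subset I_0$. For such $I$ the system

$$H_u=0,\qquad C_j=0\ \ (j\in I),\qquad \mu_j=0\ \ (j\notin I) \tag{7}$$

has a regular Jacobian with respect to $v$. It defines a $C^2$ function $v_I$ near $\zeta$. Every set admissible at a nearby point $\zeta'$ is admissible at $\zeta$, and $v(\zeta')=v_I(\zeta')$ holds exactly when $I$ is admissible at $\zeta'$.

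Let $F$ and $F_I$ be the right side of (4) evaluated with $v$ and $v_I$. Then

$$G=(F,v)\quad\text{is locally a continuous selection of the } C^2 \text{ maps}\quad G_I=(F_I,v_I).$$

Such a selection has directional derivatives $G'(\zeta;e)$. They are continuous in $e$, and each equals $DG_I(\zeta)e$ for some admissible $I$ (Scholtes 2012, Section 4.1).

The extremals near the nominal one are the solutions of

$$\dot z=F(t,z,p),\qquad R(\beta)=0. \tag{8}$$

## 3. Delta-convexity of the shooting map

Let $s=(s_\lambda,\nu)\in\mathbb R^{n+r}$ and $s_0=(\lambda_0(a),\nu_0)$. Solve $\dot z=F$ with $z(a)=(\varphi(p),s_\lambda)$, and let $\Phi(s,p)\in\mathbb R^{n+r}$ be the residual of the last two conditions in (6). The *shooting map* $\Phi$ is Lipschitz near $(s_0,p_0)$, and (8) is equivalent to $\Phi(s,p)=0$.

**Delta-convex maps.** Let $S$ map a convex subset of a Euclidean space into a Banach space. For $\xi=\theta\xi'+(1-\theta)\xi''$ with $0\le\theta\le1$, put

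$$\Delta S=\theta S(\xi')+(1-\theta)S(\xi'')-S(\xi).$$

A real function $\gamma$ is a *majorant* of $S$ if $\|\Delta S\|\le\Delta\gamma$ for all such combinations. Equivalently, $\gamma+\ell\circ S$ is convex for every linear functional $\ell$ of norm at most one. We call $S$ *delta-convex* if it is Lipschitz and has a Lipschitz majorant. For a finite-dimensional range, this means that each component is a difference of Lipschitz convex functions.

A $C^2$ map is locally delta-convex, with majorant $K|\xi|^2$. Suppose that $S$ and its majorant $\gamma$ are $\Lambda$-Lipschitz and that $Z$ is any map into their domain. Inserting the point $Z(\xi)+\Delta Z$ gives

$$\|\Delta(S\circ Z)\|\le\Delta(\gamma\circ Z)+2\Lambda|\Delta Z|. \tag{9}$$

Hence compositions, finite maxima and finite minima of delta-convex maps are delta-convex (Hartman 1959). The next two lemmas are due to Veselý and Zajíček 1989. We include short proofs.

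**LEMMA 3.1** *A continuous selection $S$ of finitely many delta-convex maps $S_i$ with finite-dimensional range is delta-convex.*

PROOF. It suffices to treat real functions. Let $\gamma$ be the sum of Lipschitz majorants of $\min_{i\in A}S_i$ and $\max_{i\in A}S_i$ over all nonempty index sets $A$. Given $\xi$, take $A=\{i:S_i(\xi)=S(\xi)\}$. Near $\xi$ we have
$$\min_A S_i\le S\le\max_A S_i,$$
with equality at $\xi$. Thus $S$ is Lipschitz. Moreover, each of the continuous functions $\gamma\pm S$ is locally touched from below by a convex function at every point, and is therefore convex. ∎

**LEMMA 3.2** *Let $\Phi$ be delta-convex on a product $U\times V$ of open Euclidean balls, and let*

$$|\Phi(s,p)-\Phi(s',p)|\ge c\,|s-s'| \tag{10}$$

*hold there with $c>0$. If $s:V\to U$ satisfies $\Phi(s(p),p)=0$, then $s$ is delta-convex.*

PROOF. By (10), $s$ is Lipschitz. Let $\gamma$ be a $\Lambda$-Lipschitz majorant of $\Phi$. Since $|\Phi|+\gamma$ is convex, the functions

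$$m_\xi(p)=\inf_{s\in U}\{|\Phi(s,p)|+\gamma(s,p)-\xi^*s\}$$

are convex and Lipschitz. Let $\xi_p$ be a subgradient of $\gamma(\cdot,p)$ at $s(p)$. By (10), the infimum is attained at $s(p)$ whenever $|\xi-\xi_p|\le c$. Hence

$$s_i(p)=\frac2c\,\{m_\xi(p)-m_{\xi+ce_i/2}(p)\}\qquad\text{if } |\xi-\xi_p|\le c/2,$$

where $e_i$ is the $i$th unit vector. As $|\xi_p|\le\Lambda$, finitely many vectors $\xi$ suffice for all $p$. Lemma 3.1 now applies. ∎

**Propagation along the differential equation.** By Lemma 3.1, $G$ is locally delta-convex. Cover the curve $\zeta_0$ by finitely many balls on which it is delta-convex. This gives $\delta,\Lambda>0$ and majorants $\hat\gamma_t$ of $G$ on the $\delta$-ball about $\zeta_0(t)$. They can be chosen piecewise constant in the index $t$, with $G$ and $\hat\gamma_t$ both $\Lambda$-Lipschitz.

**THEOREM 3.3** *Assume (A1) and (A2). Let $\zeta(t,\xi)=(t,z(t,\xi),p(\xi))$ be a family of solutions of $\dot z=F$ within distance $\delta$ of $\zeta_0(t)$. Let $p(\xi)$ be affine, and let $z(a,\cdot)$ be delta-convex with Lipschitz majorant $\gamma_a$. Define $\gamma(t,\xi)$ by*

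$$\dot\gamma=2\Lambda\gamma+\hat\gamma_t(\zeta(t,\xi)),\qquad \gamma(a,\xi)=\gamma_a(\xi).$$

*Then $\dot\gamma(t,\cdot)$ is a majorant of $G(\zeta(t,\cdot))$ and is Lipschitz uniformly in $t$. Moreover,*

$$|\Delta z(a)|+\int_a^b|\Delta(\dot z,v)|\,dt\le\Delta\gamma(b). \tag{11}$$

*In particular, $\Phi$ is delta-convex near $(s_0,p_0)$.*

PROOF. The Lipschitz bounds follow from Gronwall's lemma. Fix a convex combination. Since $|\Delta\zeta|=|\Delta z|$, inequality (9) gives

$$|\Delta G(\zeta)|\le\Delta\hat\gamma_t(\zeta)+2\Lambda|\Delta z|=\Delta\dot\gamma+2\Lambda e,\qquad e:=|\Delta z|-\Delta\gamma .$$

The left side dominates $\frac{d}{dt}|\Delta z|$, so $\dot e\le2\Lambda e$ almost everywhere. From $e(a)\le0$ we get $e\le0$, and hence $|\Delta G(\zeta)|\le\Delta\dot\gamma$. Integration yields (11).

For $\xi=(s,p)$, inequality (11) shows that $z(b,\cdot)$ is delta-convex. The map $\Phi$ is a $C^2$ function of $(z(b),\nu,p)$, so it is locally delta-convex too. ∎

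## 4. The variational system and second-order sufficient conditions

Unless stated otherwise, coefficients are evaluated along the nominal extremal. For a control variation $\omega\in L^2$ put

$$\dot y=f_xy+f_u\omega,\quad y(a)=0,\qquad \delta C=C_xy+C_u\omega .$$

With $\Gamma=(g+\nu_0^*\psi)_{xx}$, the second variation is

$$\Omega(\omega)=y(b)^*\Gamma y(b)+\int_a^b\{y^*H_{xx}y+2y^*H_{xu}\omega+\omega^*H_{uu}\omega\}\,dt .$$

**(A3) (Controllability)** Every vector of $\mathbb R^r$ equals $\psi_xy(b)$ for some $\omega$ with $\delta C_j(t)=0$ for $j\in I_0(t)$ and a.e. $t$.

**(A4) (Strong second-order condition)** $\Omega(\omega)>0$ for all $\omega\ne0$ with $\psi_xy(b)=0$ and $\delta C_j(t)=0$ for $j\in I_+(t)$ and a.e. $t$.

These conditions take the place of the Riccati condition and the regularity of the shooting matrix in Maurer and Pesch 1994. The following argument goes back to Hestenes 1951.

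**LEMMA 4.1** *Under (A2) and (A4) there are $K,\alpha>0$ such that for all $\omega\in L^2$*

$$\Omega_K(\omega):=\Omega(\omega)+K|\psi_xy(b)|^2+K\int_a^b\sum_j\mu_j(\delta C_j)^2dt\ \ge\ \alpha\|\omega\|_2^2 . \tag{12}$$

PROOF. By (A2), continuity and compactness, there is $K_0$ such that $H_{uu}+K_0\sum_j\mu_jC_{j,u}^*C_{j,u}$ is uniformly positive definite. Thus $\Omega_{K_0}$ is the sum of a coercive form and a weakly sequentially continuous form.

Suppose that $\|\omega_k\|_2=1$ and $\Omega_k(\omega_k)\le1/k$. Passing to a subsequence, let $\omega_k\to\omega$ weakly. Both penalty terms vanish at $\omega$, and
$$\Omega(\omega)\le\liminf\Omega_{K_0}(\omega_k)\le0.$$
So $\omega=0$ by (A4). But then the coercive part gives $\liminf\Omega_{K_0}(\omega_k)>0$, a contradiction. ∎

**LEMMA 4.2** *Assume (A1)–(A4). For $(s,p)$ in a neighborhood of $(s_0,p_0)$:*

*(a) the shooting map satisfies (10);*

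*(b) along a solution of (8), and for every measurable admissible choice $I(t)$, the problem*

$$\dot w=D_zF_{I(t)}w,\qquad DR\,(w(a),w(b),\varrho,0)=0$$

*has only the solution $w=0$, $\varrho=0$.*

PROOF. If (a) fails, there are $s_k\ne s_k'$ tending to $s_0$ and $p_k\to p_0$ with
$$|\Phi(s_k,p_k)-\Phi(s_k',p_k)|=o(|s_k-s_k'|).$$
Let $(y_k,\eta_k,\omega_k,\pi_k,\varrho_k)$ be the differences of the corresponding $(x,\lambda,u,\mu,\nu)$, divided by $|s_k-s_k'|$.

If (b) fails, take nonzero solutions $w_k=(y_k,\eta_k)$, $\varrho_k$ along extremals tending to the nominal one. Normalize them by $|(\eta_k(a),\varrho_k)|=1$ and put $(\omega_k,\pi_k)=D_zv_Iw_k$.

In both cases these functions are uniformly bounded, $y_k(a)=0$ and $|(\eta_k(a),\varrho_k)|=1$. Up to errors tending uniformly to zero, they satisfy

$$\begin{aligned}
\dot y&=f_xy+f_u\omega, & \psi_xy(b)&=0,\\
-\dot\eta&=H_{xx}y+H_{xu}\omega+f_x^*\eta+C_x^*\pi, & \eta(b)&=\Gamma y(b)+\psi_x^*\varrho,\\
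0&=H_{ux}y+H_{uu}\omega+f_u^*\eta+C_u^*\pi .
\end{aligned}$$

Complementarity gives $\pi_k^*\delta C_k\ge-o(1)$ uniformly. In case (a) this follows from $(\mu-\mu')^*(C-C')\ge0$, and in case (b) from (7). Also $\delta C_{k,j}(t)\to0$ for $j\in I_+(t)$, and $\pi_{k,j}(t)\to0$ for $j\notin I_0(t)$.

Integrating $\frac d{dt}(\eta_k^*y_k)$ we find

$$\Omega(\omega_k)=-\int_a^b\pi_k^*\delta C_k\,dt+o(1)\le o(1).$$

The penalty terms in (12) tend to zero. Hence $\omega_k\to0$ in $L^2$ and $y_k\to0$ uniformly.

Along a subsequence, $\eta_k\to\eta$ uniformly, $\pi_k\to\pi$ weakly and $\varrho_k\to\varrho$. The limits satisfy

$$-\dot\eta=f_x^*\eta+C_x^*\pi,\quad f_u^*\eta+C_u^*\pi=0,\quad \eta(b)=\psi_x^*\varrho,\quad \pi_j(t)=0\ \ (j\notin I_0(t)).$$

For each variation in (A3) we get $\frac d{dt}(\eta^*y)=-\pi^*\delta C=0$, so $\varrho^*\psi_xy(b)=0$. Thus $\varrho=0$ and $\eta(b)=0$. By (A1) and compactness, $|\pi|\le K|\eta|$, and Gronwall's lemma gives $\eta=0$. This contradicts the normalization. ∎

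**THEOREM 4.3** *Assume (A1)–(A4). For $p$ in a ball $V$ about $p_0$, the equation $\Phi(s,p)=0$ has a unique solution $s(p)$ near $s_0$. The corresponding extremal is Lipschitz in $p$ in the supremum norm and gives a strict weak local minimum of $OC(p)$.*

PROOF. By (10) and invariance of domain, the image of a small ball of radius $\epsilon$ about $s_0$ under $\Phi(\cdot,p)$ contains the ball of radius $c\epsilon$ about $\Phi(s_0,p)$. For $p$ near $p_0$ this ball contains zero. Uniqueness and Lipschitz continuity follow from (10).

The coefficients of $\Omega_K$ depend continuously on $p$ in the supremum norm. So (12) holds along the perturbed extremal $(x,u)$ with $\alpha/2$ in place of $\alpha$.

Let $(x',u')$ be feasible, with constraint values $C'$, and put $\omega=u'-u$. As $\|\omega\|_\infty\to0$, Taylor expansion of the Lagrangian gives

$$J(x',u',p)-J(x,u,p)=\tfrac12\Omega(\omega)-\int_a^b\mu^*C'\,dt+o(\|\omega\|_2^2).$$

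On the set where $\mu_j>0$, the function $C_j'$ is nonpositive and uniformly small, so $-C_j'\ge\frac K2(C_j')^2$. On that set $C_j'=\delta C_j+o(\|\omega\|_2)$ in $L^2$. Finally $\psi_xy(b)=o(\|\omega\|_2)$. The cost difference is therefore at least $\frac12\Omega_K(\omega)+o(\|\omega\|_2^2)$, which is positive for small $\omega\neq0$. ∎

## 5. Solution differentiability of first and second order

Write $S(p)=(z(\cdot,p),v(\cdot,p),\nu(p))$ for the extremals of Theorem 4.3. We regard $S$ as a map into $X=W^{1,1}\times L^1\times\mathbb R^r$ with the norm

$$|z(a)|+\|(\dot z,v)\|_1+|\nu| .$$

This norm dominates $\|z\|_\infty$. A subscript $p$ denotes the differential along the family, so that $\zeta_ph=(0,z_ph,h)$.

**THEOREM 5.1 (Delta-convexity and first differential)** *Let the data be of class $C^3$, and let the nominal extremal have continuous $v_0$ and satisfy (A1)–(A4). Then on a ball $V$ about $p_0$ the following hold.*

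*(1) The map $S:V\to X$ is delta-convex. Let $\gamma$ be a Lipschitz majorant.*

*(2) $S$ is directionally differentiable, and for $p,\,p+h\in V$*

$$\|S(p+h)-S(p)-S'(p;h)\|\le\gamma(p+h)-\gamma(p)-\gamma'(p;h). \tag{13}$$

*(3) Outside a set $E$ covered by countably many Lipschitz hypersurfaces, $S$ is Fréchet differentiable. For $p\notin E$ and every measurable admissible choice $I(t)$, the pair $(z_p,\nu_p)$ is the unique solution of*

$$\dot z_p=DF_{I(t)}\,\zeta_p,\qquad DR\,\beta_p=0, \tag{14}$$

*and $v_p=Dv_{I(t)}\zeta_p$.*

For $d=1$ the set $E$ is countable.

PROOF. After shrinking $V$, Theorem 3.3 and Lemmas 4.2 and 3.2 show that $s(p)$ is delta-convex. Apply Theorem 3.3 again, now with $\xi=p$. Then (11) proves (1).

For $0<\theta'<\theta\le1$, the majorant inequality gives

$$\left\|\frac{S(p+\theta h)-S(p)}{\theta}-\frac{S(p+\theta' h)-S(p)}{\theta'}\right\|\le\frac{\gamma(p+\theta h)-\gamma(p)}{\theta}-\frac{\gamma(p+\theta' h)-\gamma(p)}{\theta'} .$$

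The difference quotients of the convex function $\gamma$ converge, hence so do those of $S$. Taking $\theta=1$ and $\theta'\to0$ proves (2).

Let $E$ be the set where $\gamma$ is not differentiable. It is covered by countably many Lipschitz hypersurfaces (Zajíček 1979). Passing to the limit in the majorant inequality shows that $\gamma'(p;\cdot)$ is a majorant of $S'(p;\cdot)$. For $p\notin E$ the former is linear, hence so is the latter. Then (13) gives Fréchet differentiability.

Since $S$ is also Lipschitz in the supremum norm, we may differentiate (4), (6), $H_u=0$ and the constraint values in $L^1$. On the set $\{t:\mu_j(t,p)=0\}$, the differential of $\mu_j$ is nonnegative in every direction, so it vanishes almost everywhere. Likewise the differential of $C_j$ vanishes almost everywhere on $\{C_j=0\}$. Thus the linearization of (7) holds for every admissible $I$. This gives (14) and the formula for $v_p$. Uniqueness is Lemma 4.2(b). ∎

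**Corners.** Fix $p\notin E$. Since $\zeta(\cdot,p)$ is of class $C^1$, the functions $v$ and $\dot z$ have one-sided time derivatives $\dot v_\pm$ and $\ddot z_\pm$ at every $t\in(a,b)$. Call $\tau$ a *corner* if $\dot v_+(\tau)\ne\dot v_-(\tau)$, and put $[\ddot z]=\ddot z_+-\ddot z_-$. A function has at most countably many points with distinct one-sided derivatives, so the corners are countable.

At a corner choose admissible sets $I^\pm$ with $\dot v_\pm=Dv_{I^\pm}\dot\zeta$. We define the *corner velocity* $\tau_p$, a row vector, by

$$(Dv_{I^+}-Dv_{I^-})(\zeta_p+\dot\zeta\,\tau_p)=0. \tag{15}$$

This equation has at most one solution.

For a single constraint, let $\tilde C(\zeta)$ be $C$ evaluated with the free control $u_\emptyset(\zeta)$. Where both index sets are admissible, subtracting the two linearizations of (7) shows that $Dv_{\{1\}}-Dv_\emptyset$ is a nonzero vector times $D\tilde C$. The corners are then exactly the non-tangential junctions, and (15) becomes formula (41) of Maurer and Pesch 1994.

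**THEOREM 5.2 (Second differential)** *Under the assumptions of Theorem 5.1, the following hold for almost every $p\in V$.*

*(1) At every corner, (15) has a solution which does not depend on the choice of $I^\pm$, and*

$$\sum_\tau|[\ddot z](\tau)|\,|\tau_p|^2<\infty .$$

*(2) There are symmetric bilinear maps $z_{pp}(t)$ such that*

$$z(t,p+h)=z(t,p)+z_p(t)h+\tfrac12z_{pp}(t)(h,h)+o(|h|^2) \tag{16}$$

*in $L^q(a,b)$ for all $q<\infty$, and at $t=a$ and $t=b$. The multiplier $\nu$ has a corresponding expansion.*

*(3) For every $h$ and every measurable admissible choice $I(t)$, the pair $w=z_{pp}(h,h)$, $\varrho=\nu_{pp}(h,h)$ is the unique solution of*

$$w(T)=w(a)+\int_a^T\{D_zF_{I(t)}w+D^2F_{I(t)}(\zeta_ph,\zeta_ph)\}\,dt+\sum_{\tau<T}[\ddot z](\tau)(\tau_ph)^2,\quad a\le T\le b, \tag{17}$$

$$DR\,(w(a),w(b),\varrho,0)+D^2R\,(\beta_ph,\beta_ph)=0. \tag{18}$$

PROOF. *Existence of the expansion.* A convex function has a second-order expansion almost everywhere (Alexandrov 1939). By Theorem 5.1(1) and Fubini's theorem, at almost every $p$ such expansions exist for $\gamma$, for $\nu$, and for $z(t,\cdot)$ with $t=a$, $t=b$ and almost every $t$. At such a point, (13) gives

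$$|z(t,p+h)-z(t,p)-z_p(t)h|\le K|h|^2\quad\text{for all } t.$$

Dominated convergence proves (2). Expanding $R(\beta(p+h))=0$ gives (18). Uniqueness in (3) is Lemma 4.2(b).

*Reduction to one parameter.* It remains to prove (1) and (17). It suffices to obtain (17) for $T=b$ and almost every $T$, since its right side can then be used to redefine $z_{pp}$ on a null set of times.

All sets and functions involved are Borel. For the sums this follows from the Lusin–Novikov theorem, because the corners form a Borel set with countable sections. By Fubini's theorem we may therefore argue on lines with a fixed rational direction $h$. The coordinate directions give (1), and (17) extends to all $h$ because both sides are quadratic in $h$.

So let $d=1$ and $h=1$, with $E$ the countable set of kinks of $\gamma$. We regard $G$ and the local pieces $G_I$ as functions of $(t,p)$. Cover $(a,b)\times V$ by countably many open rectangles, on each of which one finite family of pieces describes $G$.

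*The switching set.* The majorant property gives, for the right derivatives and $p<p'$,

$$\|z_p^+(\cdot,p')-z_p^+(\cdot,p)\|_\infty\le\gamma'_+(p')-\gamma'_+(p). \tag{19}$$

Also $\dot z$ is continuous. Hence $\zeta$, and with it every $G_I$, is strictly differentiable in $(t,p)$ at each point with $p\notin E$.

Let $\Sigma$ be the set of those points at which $\nabla G_I\ne\nabla G_{I'}$ for two admissible sets. At all other points with $p\notin E$, the map $G$ is differentiable. At a point of $\Sigma$, some component of $G_I-G_{I'}$ vanishes and has a nonzero strict derivative. Its zero set is locally contained in a Lipschitz graph. Thus $\Sigma$ is covered by countably many Lipschitz curves.

Split $\Sigma$ into countably many Borel parts, each lying on one such curve and in one rectangle, with a constant family of admissible sets. At $\mathcal H^1$-almost every point, the part containing it has an approximate tangent line. Call these points *regular*, and let $\mathbf n=(n_t,n_p)$ be the unit normal.

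For admissible $I,I'$, the difference $G_I-G_{I'}$ vanishes on the part. So at a regular point all the linear maps $\nabla G_I$ agree on the tangent line, and two distinct ones differ at every vector off that line. The directional derivative of $G$ is a continuous selection of these maps. It therefore equals a single one on each side of the line, and has the form

$$G'((t,p);e)=Ae+\kappa\,\max(\mathbf n^*e,0)$$

with a linear map $A$ and a vector $\kappa=(\kappa_F,\kappa_v)$. Consequently,

$$\text{the jumps of } \partial_tG \text{ and } \partial_pG \text{ are } \kappa|n_t| \text{ and } \kappa|n_p|. \tag{20}$$

Since $F$ is a smooth function of $(\zeta,v)$, the equality $\kappa_v=0$ implies $\kappa_F=0$. If the regular point is a corner, then $n_t\ne0$, and $\nabla(v_{I^+}-v_{I^-})$ is a nonzero vector times $\mathbf n^*$. Thus (15) has the solution

$$\tau_p=-n_p/n_t \tag{21}$$

for every choice of $I^\pm$.

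For Borel functions $\phi\ge0$ on $\Sigma$, the area formula (Ambrosio, Fusco and Pallara 2000, Theorem 2.91) gives

$$\int\sum_{p:(t,p)\in\Sigma}\phi\;dt=\int_\Sigma\phi\,|n_p|\,d\mathcal H^1,\qquad \int\sum_{t:(t,p)\in\Sigma}\phi\;dp=\int_\Sigma\phi\,|n_t|\,d\mathcal H^1 . \tag{22}$$

By the second identity, the points of $\Sigma$ that are not regular or have $n_t=0$ project onto a null set of parameters. Let $\mathcal N$ be a Borel null set which contains this projection and $E$, and which carries the singular part of the measure $\gamma''$.

*The second derivative at a fixed time.* By (19), outside $\mathcal N$ the measure $\partial_p^2z(t,\cdot)$ is absolutely continuous for every $t$. Its density is dominated by that of $\gamma''$, and equals the coefficient $w(t,p)$ of (16) for almost every $p$. By the product rule, $\partial_p^2F_I(t,\cdot)$ is absolutely continuous outside $\mathcal N$, with density

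$$Q_I=D_zF_I\,w+D^2F_I(\zeta_p,\zeta_p).$$

By Theorem 3.3, $m_t=\partial_p^2F(t,\cdot)$ is a measure whose total variation is bounded uniformly in $t$.

The function $(F-F_I)(t,\cdot)$ vanishes where $I$ is admissible. Its derivative has bounded variation and vanishes at all but countably many points of that set. The nonatomic part of the derivative of a function of bounded variation vanishes on each level set (Ambrosio, Fusco and Pallara 2000, Proposition 3.92). Hence the nonatomic parts of $m_t$ and $\partial_p^2F_I(t,\cdot)$ agree where $I$ is admissible. The atoms are given by (20). Outside $\mathcal N$ we obtain

$$m_t=Q_I\,dp+\sum_{p:(t,p)\in\Sigma}\kappa_F|n_p|\,\delta_p . \tag{23}$$

In particular, all admissible $I$ give the same $Q_I$ for almost every $(t,p)$.

*Integration in time.* The differential equation gives the identity of measures

$$\partial_p^2z(T,\cdot)=\partial_p^2z(a,\cdot)+\int_a^Tm_t\,dt .$$

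Let $U\subset V\setminus\mathcal N$ be a Borel set. By (20)–(22), the atoms in (23) contribute on $U$ the amount

$$\int_{\Sigma\cap((a,T)\times U)}\kappa_F\,n_p^2\,d\mathcal H^1=\int_U\sum_{t<T}\kappa_F\frac{n_p^2}{|n_t|}\,dp=\int_U\sum_{\tau<T}[\ddot z](\tau)\,\tau_p^2\,dp .$$

The same computation with $|\kappa_F|$ is bounded by $\int_a^b|m_t|(V)\,dt<\infty$. This justifies the signed computation and, with (21), proves (1).

Comparing densities gives (17) for each $T$ and almost every $p$. Fubini's theorem completes the proof. ∎

**Consequences for real-time approximation.** Inequality (13) transfers approximation properties of convex functions to the optimal solution. The covering argument in part (2) below follows Dudley 1974.

**COROLLARY 5.3** *Under the assumptions of Theorem 5.1 there is a constant $K$ with the following properties.*

*(1) For every $h$,*
$$\int_{V\cap(V-h)}\|S(p+h)-S(p)-S'(p;h)\|\,dp\le K|h|^2.$$

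*(2) For $0<\varepsilon\le1$ there are at most $K\varepsilon^{-d/2}$ points $p_i\in V\setminus E$ such that*

$$\min_i\|S(p)-S(p_i)-S'(p_i)(p-p_i)\|\le\varepsilon\qquad\text{for all }p\in V .$$

PROOF. On each line parallel to $h$, the integral of the right side of (13) is at most $|h|^2/2$ times the total variation of the derivative of $\gamma$ on that line. This variation is at most $2\,\mathrm{Lip}\,\gamma$, which proves (1).

The map $P(p)=p+\nabla\gamma(p)$ is bounded on $V\setminus E$. Choose the $P(p_i)$ as a maximal $\sqrt\varepsilon$-separated subset of its range. There are $O(\varepsilon^{-d/2})$ of them. For $p\notin E$ and a suitable $i$, inequality (13) and convexity bound the error by

$$(\nabla\gamma(p)-\nabla\gamma(p_i))^*(p-p_i)\le\tfrac14|P(p)-P(p_i)|^2\le\varepsilon .$$

The estimate extends to $E$ by continuity. ∎

## 6. Two examples

We write $\xi_+=\max(\xi,0)$.

**EXAMPLE 1 (Birth of an arc)** For $|p|<1$, minimize $\frac12\int_{-1}^1(u-p+t^2)^2dt$ subject to $\dot x=u$, $x(-1)=0$ and $u\ge0$. The solution is $u=(p-t^2)_+$, and

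$$x(1,p)=\tfrac43\,p_+^{3/2}.$$

For $p>0$ the corners are $\tau=\pm\sqrt p$. Each has $[\ddot x]=2\sqrt p$ and $\tau_p^2=1/(4p)$. Formula (17) gives $x_{pp}(1)=p^{-1/2}$, in agreement with direct differentiation.

At $p=0$ there is no second-order expansion. If the term $t^2$ is deleted, then $x(1,p)=2p_+$ is not differentiable at $p=0$. So both theorems need their exceptional sets.

**EXAMPLE 2 (No expansion beyond order two)** Let $x\in\mathbb R^4$, $u\in\mathbb R$, and let $\sigma(t,x)$ be affine in $x$. Consider the problem

$$\begin{gathered}\text{minimize }\int_0^1\{\tfrac12u^2-u\,\sigma(t,x)+\tfrac14\sigma(t,x)^2\}\,dt\\ \text{subject to }\ \dot x=B(t)u,\quad x(0)=(p,0,0,0),\quad u\ge0 .\end{gathered} \tag{24}$$

If $|B|\le\frac12$ and $|\sigma_x|\le\frac12$, then $\Omega(\omega)\ge\frac12\|\omega\|_2^2$ for all $\omega$. The cost is then strictly convex as a functional of $u$. Any extremal is the unique global minimum and satisfies (A1)–(A4). The extremal equations are

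$$u=(\sigma-B^*\lambda)_+,\qquad \dot x=Bu,\qquad \dot\lambda=(u-\tfrac12\sigma)\,\sigma_x^*,\qquad\lambda(1)=0. \tag{25}$$

**THEOREM 6.1** *There are $B$ and $\sigma$ with $C^\infty$ coefficients and $|B|,|\sigma_x|\le\frac12$, and positive numbers $h_M\to0$, with the following property. The optimal final state $W(p)=x_4(1,p)$ of (24) satisfies*

$$\max_{|h|\le h_M}|W(p+h)-P(h)|\ \ge\ h_M^{\,2+3/M} \tag{26}$$

*for all $M\ge3$, all $p\in[-1,1]$ and all polynomials $P$ of degree at most $M$. Hence at no $p\in[-1,1]$ does $W$ have a polynomial expansion with remainder $O(|h|^{2+\alpha})$, $\alpha>0$.*

The construction composes oscillating functions so that their frequencies multiply, an idea used for neural networks by Telgarsky 2016. Smoothness in time is paid for only once, by a small initial amplitude. The dimension stays fixed because intermediate results are erased by applying inverse maps, as in Bennett 1973 and Ben-Or and Cleve 1992.

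PROOF. *Realization of a shear.* Let $\phi\in C_c^\infty(-3,3)$ with $|\phi''|\le\frac12$. For $i\ne j$, $\varepsilon>0$ and $\vartheta\in\mathbb R$, consider the *shear*

$$x\longmapsto x+\vartheta\varepsilon\,\phi(x_i/\varepsilon)\,e_j . \tag{27}$$

Its inverse is obtained by changing the sign of $\vartheta$. We realize (27) by the differential equations in (25) on an interval of any given length $T$, with $\lambda=0$ at both ends.

Let $\Psi$ be the inverse function of $\xi\mapsto\xi+\phi'(\xi)$. It is the identity outside $(-3,3)$. Fix $\chi\in C_c^\infty(-4,4)$ with $\chi\ge0$ and $\chi=1$ on $[-3,3]$. Put $\delta=4\sqrt{|\vartheta|/T}$ and $\delta'=\delta\operatorname{sign}\vartheta$. Divide the interval into four equal parts, each parametrized by $s\in[-4,4]$, and set

| part | $\sigma$ | $B$ |
|---|---|---|
| 1 | $\delta\chi(s)\,(x_i-\varepsilon\Psi(s))$ | $\delta'\chi(s)e_j$ |
| 2 | $-\delta\chi(s)\,(x_i-\varepsilon\Psi(s))$ | $\delta'\chi(s)e_j$ |
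| 3 | $\delta\chi(s)\,(x_i-\varepsilon s)$ | $-\delta'\chi(s)e_j$ |
| 4 | $-\delta\chi(s)\,(x_i-\varepsilon s)$ | $-\delta'\chi(s)e_j$ |

Start with $\lambda=0$. Then $x_i$ is constant and $\lambda$ remains a multiple of $e_i$. Hence $B^*\lambda=0$, $u=\sigma_+$ and $\dot\lambda=\frac12|\sigma|\sigma_x^*$. The increments of $\lambda$ cancel between parts 1 and 2, and between parts 3 and 4.

With $\xi=x_i/\varepsilon$, the total increment of $x_j$ is

$$\frac{T\delta\delta'\varepsilon}{32}\int_{-3}^3\{|\xi-\Psi(s)|-|\xi-s|\}\,ds=\frac{\vartheta\varepsilon}2\int_{-3}^3|\xi-s|\,\phi''(s)\,ds=\vartheta\varepsilon\,\phi(\xi).$$

This is (27).

*One block of shears.* Fix $M\ge3$. For a large integer $N$ put

$$\ell=M^2,\qquad \rho=N^{-2-1/M},\qquad \varepsilon_k=N^{-M}\rho^k,\qquad h_M=N^{-\ell}.$$

Then

$$\varepsilon_\ell=h_M^{\,2+2/M}. \tag{28}$$

Fix $\chi_0\in C_c^\infty(-3,3)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-2,2]$. Let the indices $i_0,\dots,i_{\ell-1}$ alternate between 2 and 3, and let $i_\ell=4$.

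Number the phase vectors $(\theta_0,\dots,\theta_{\ell-1})\in\{0,\pi/2\}^\ell$ by $j=1,\dots,2^\ell$. For the $j$th vector put $c_k=1$ for $k<\ell-1$ and $c_{\ell-1}=2^{-j}$. For $0\le k<\ell$ define

$$\begin{aligned}
\Pi_0(x)&=x+\varepsilon_0\,\chi_0(x_1)\,x_1\,e_{i_0},\\
S_k(x)&=x+c_k\varepsilon_{k+1}\,\chi_0(x_{i_k}/\varepsilon_k)\sin(Nx_{i_k}/\varepsilon_k+\theta_k)\,e_{i_{k+1}},\\
\Pi_{k+1}&=\Pi_k^{-1}\circ S_k\circ\Pi_k .
\end{aligned}$$

The map $\Pi_{\ell-1}$ neither uses nor changes $x_4$, and $S_{\ell-1}$ changes only $x_4$. So $\Pi_\ell$ merely adds a function of $(x_1,x_2,x_3)$ to $x_4$. The $M$th *block* is the composition of the $2^\ell$ maps $\Pi_\ell$. It acts by

$$(p,0,0,x_4)\longmapsto(p,0,0,x_4+W_M(p)),\qquad W_M\in C^\infty,\quad |W_M|\le\varepsilon_\ell .$$

The number of shears in the block does not depend on $N$. Realize them on equal subintervals of $[1-2^{3-M},\,1-2^{2-M}]$.

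For $S_k^{\pm1}$ take $\varepsilon=\varepsilon_k$ and $\phi(\xi)=\bar cN^{-2}\chi_0(\xi)\sin(N\xi+\theta_k)$, where the fixed constant $\bar c>0$ is small enough to ensure $|\phi''|\le\frac12$. Then $\vartheta=O(N^{-1/M})$, and $\Psi^{(i)}=O(N^{i-1})$ for $i\ge1$. Since $\varepsilon_k\le N^{-M}$, the function $\varepsilon_k\Psi$ is bounded in $C^M[-4,4]$, while $\delta\to0$. For $\Pi_0^{\pm1}$ take $\varepsilon=1$, a fixed $\phi$ and $\vartheta=O(N^{-M})$. Thus the coefficients of the block tend to zero in $C^M$ as $N\to\infty$.

*Oscillation of the output.* We claim that there is $\alpha_M>0$ such that for all large $N$, all $|p|\le1$ and all polynomials $P$ of degree at most $M$,

$$\max_{|q|\le1}|\varepsilon_\ell^{-1}W_M(p+h_Mq)-P(q)|\ge\alpha_M . \tag{29}$$

If not, there are sequences $N\to\infty$ and $p_N\to\bar p\in[-1,1]$ along which the distance to these polynomials tends to zero. We pass to subsequences finitely many times, treating all phase vectors together.

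Regard $x_1$ as a parameter, so that $\Pi_k$ acts on $(x_2,x_3,x_4)$. Rescale by

$$\bar\Pi_k^\pm(y,q)=\varepsilon_k^{-1}\,\Pi_k^{\pm1}(\varepsilon_ky;\ x_1=p_N+N^{-k}q).$$

We show by induction that, locally uniformly with all derivatives,

$$\bar\Pi_k^\pm(y,q)\to y\pm\xi_k(q)e_{i_k} \tag{30}$$

for smooth functions $\xi_k$ with $|\xi_k(0)|\le1$. For $k=0$ this holds with $\xi_0(q)=\chi_0(\bar p+q)(\bar p+q)$, and $\xi_0'(0)=1$.

Assume (30) for $k$, and put

$$Y=\bar\Pi_k^+(\rho y,q/N),\qquad \Theta=c_k\,\chi_0(Y_{i_k})\sin(NY_{i_k}+\theta_k),\qquad e=e_{i_{k+1}} .$$

Since $\bar\Pi_k^-(Y,q/N)=\rho y$, the recursion gives

$$\bar\Pi_{k+1}^\pm(y,q)=y\pm\Theta\int_0^1D_y\bar\Pi_k^-(Y\pm s\rho\Theta e,\ q/N)\,e\,ds . \tag{31}$$

Let $Y^0=\bar\Pi_k^+(0,0)$. Because $N\rho\to0$, we have
$$N(Y_{i_k}-Y^0_{i_k})\to\xi_k'(0)\,q$$
with all derivatives. Along a subsequence, $NY^0_{i_k}$ converges modulo $2\pi$ to some $\bar\theta_k$. On compact sets the cutoff equals one for large $N$. Hence $\Theta$ converges, with all derivatives, to

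$$\xi_{k+1}(q)=c_k\sin(\bar\theta_k+\theta_k+\xi_k'(0)\,q).$$

The integral in (31) converges to $e$ in the same sense. This proves (30).

The number $\bar\theta_k$ depends only on $\theta_0,\dots,\theta_{k-1}$. We can therefore choose $\theta_k\in\{0,\pi/2\}$ successively so that $\cos(\bar\theta_k+\theta_k)\ne0$. For this phase vector all $\xi_k'(0)$ are nonzero.

Summing over the phase vectors, we find that $\varepsilon_\ell^{-1}W_M(p_N+h_Mq)$ converges to a function

$$\sum_{j=1}^{2^\ell}2^{-j}\sin(\vartheta_j+\omega_jq)$$

in which some frequency $\omega_j$ is nonzero. The terms whose frequency has this absolute value cannot cancel, because the largest of their weights exceeds the sum of the others. The limit is thus analytic, bounded on $\mathbb R$ and not constant. It cannot equal a polynomial on $[-1,1]$. This contradiction proves (29).

*Assembly of the blocks.* Write $A_M=h_M^{2+2/M}$ for the amplitude (28). Choose $N=N_M$ successively for $M=3,4,\dots$ so large that (29) and the following conditions hold.

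- The coefficients of the $M$th block have $C^M$ norm at most $2^{-M}$.
- On each interval $[p-h_M,p+h_M]$ with $|p|\le1$, the smooth function $\sum_{M'<M}W_{M'}$ differs from its quadratic Taylor polynomial by at most $\alpha_MA_M/4$. This is possible because $h_M^3=o(A_M)$ as $N\to\infty$.
- $A_M\le2^{-M}\alpha_{M'}A_{M'}$ for all $M'<M$.
- $h_M^{1/M}\le\alpha_M/2$.

The first condition makes $B$ and the coefficients of $\sigma$ infinitely differentiable, also at $t=1$, and gives the required bounds.

Solve the differential equations in (25) with $x(0)=(p,0,0,0)$ and $\lambda(0)=0$. The adjoint vanishes at the end of each block, so $\lambda(1)=0$ by continuity. This solution is therefore the optimal one, and $W=\sum_MW_M$.

The blocks after the $M$th contribute at most $\alpha_MA_M/4$ to $W$. By (29), the left side of (26) is at least $\alpha_MA_M/2\ge h_M^{2+3/M}$. ∎

Consider an approximation of $W$ on $[-1,1]$ by polynomials of a fixed degree on subintervals, with error $\varepsilon=\frac12h_M^{2+3/M}$. By (26), for large $M$ it needs at least $1/h_M=\varepsilon^{-1/2+o(1)}$ subintervals. So for $d=1$, piecewise Taylor approximations of higher order cannot in general improve the exponent in Corollary 5.3(2).

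## 7. Conclusion

For $C^3$ data and finitely many parameters, the regularity and second-order assumptions (A1)–(A4) alone give a sensitivity analysis of first order outside countably many hypersurfaces, and of second order almost everywhere. The first differential solves the classical linear BVP, in which a constraint that is active with zero multiplier may be treated as either active or inactive. The second differential solves a BVP with the same linear part and with jumps at the corners. Theorem 6.1 shows that no further order follows from these assumptions, even for $C^\infty$ data and a strictly convex linear–quadratic problem.

The theorems do not decide whether a prescribed parameter is exceptional. For that purpose the structural tests of Maurer and Pesch remain useful. Pure state constraints violate (A1) and are not covered.
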